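# A Sharp Threshold at Error f/(N−f) for the Sample and Communication Complexity of Byzantine-Resilient Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

Abstract— **A master agent and $N$ workers, at most $f<N/2$ of which send arbitrary messages, seek a policy that is stationary for the honest workers' returns. The honest average cannot be optimized exactly, so resilient actor-critic methods settle for a convex combination of honest returns. This paper shows that, in the worst case, a reliable algorithm of polynomial cost gains nothing from this relaxation. The model has one state, $m$ policy parameters per worker, and partial derivatives bounded by one. For any error above $f/(N-f)$, the honest average can be made stationary with polynomially many samples and bits. For error $f/(N-f)-\gamma$ and large $m$, $2^{\Omega(m)}$ samples are necessary, even if each gradient entry may use its own convex combination. If the workers know their own reward functions, $2^{\Omega((\gamma m/N)^{1/5})}$ bits of communication are still necessary. The lower bounds hold for every $f\ge1$ when the failure probability is at most $(1-\gamma)\gcd(N,f)/N$. The constant $\gcd(N,f)/N$ is optimal when $f$ divides $N$.**

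## I. Introduction

In cooperative multi-agent reinforcement learning, agents with private rewards try to maximize their average return. Actor-critic algorithms for this task exchange critic parameters and otherwise act locally [1]. A single Byzantine agent can corrupt the exchange.

Robust aggregation limits the damage but leaves an error. When objectives are heterogeneous, no algorithm can always make the gradient of the honest average vanish [2]–[4], because a Byzantine worker can imitate an honest one with a different objective. Su and Vaidya [5] avoided this obstruction, for scalar convex problems, by accepting a convex combination of the honest objectives.

Lin, Gade, Sandhu and Liu [6] brought that goal to reinforcement learning. Their algorithm uses an entry-wise trimmed mean and needs one scalar per worker per step. Their analysis is asymptotic, so it leaves the total communication open. Later work gives convergence to a neighborhood [7] and limits the number of honest agents that can be guaranteed positive weight in policy evaluation [8]. The error lower bounds in [2]–[4] do not apply to the relaxed goal. Indeed, its entry-wise form can be reached to any accuracy when $N>3f$ (Proposition 1).

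This paper determines which accuracies can be reached efficiently. There are three results, all for the single-state model of Section II. First, any error above $f/(N-f)$ is attainable for the honest average at polynomial cost, using scalar messages. Second, any smaller error requires exponentially many samples, even for the entry-wise goal. Third, it requires communication exponential in a power of the dimension, even when no sampling is needed. The lower bounds concern failure probabilities below $\gcd(N,f)/N$. Some such restriction is necessary, since obeying a random worker fails with probability only about $f/N$.

The proofs use the hard Brouwer maps of [9]–[11], which also underlie communication bounds for Nash equilibria [12], [13]. Query hardness of fixed points was recently transferred to min-max optimization [14]. Here we encode an arbitrary Brouwer map in the directions that $N-f$ workers unanimously prefer. Cyclic improvement under near-unanimous voting is classical [15], and our oscillating rewards use the device behind Alberti's theorem on prescribed gradients [16]. The communication bound adapts the random self-reduction of [17] and the comparison of original and planted solutions in [13]. Its added difficulty is that nearly all workers must agree on each bit of the map, although no one of them can locate a solution.

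## II. Distributed Reinforcement Learning with Byzantine Workers

### A. Multi-Agent Markov Decision Process

We use a special case of the model in [6]. There are a reliable master, $N$ workers and one state. Worker $j$ has a parameter $\theta^j\in[1/4,3/4]^m$ and an action $a^j\in\{0,\dots,M\}^m$. Under the policy $\pi_\theta$, the entries $a^j_k\sim\mathrm{Bin}(M,\theta^j_k)$ are independent. Worker $i$ privately receives $R^i(a)$, and its long-term return is $J_i(\theta)=\mathbb E R^i(a)$.

Write $K=Nm$, $\Theta=[1/4,3/4]^K$ and $\partial_{jk}=\partial/\partial\theta^j_k$. All norms are maximum norms.

*Assumption 1:* Each reward satisfies $|R^i|\le K$. Changing one entry of $a$ by one changes $R^i(a)$ by at most $1/M$.

Let $\tilde a$ be distributed as $a$, except that entry $(j,k)$ has $M-1$ trials. Differentiating the binomial law gives
$$\partial_{jk}J_i(\theta)=M\,\mathbb E\big[R^i(\tilde a+e_{jk})-R^i(\tilde a)\big].\tag{1}$$
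Thus the first partial derivatives of $J_i$ are bounded by $1$. Differentiating again bounds the second ones by $2M$.

*Assumption 2:* The unknown set $H$ of honest workers has $|H|\ge N-f$, where $1\le f<N/2$. The other workers may send arbitrary messages, but all workers take the actions that the algorithm prescribes.

Both assumptions hold throughout. The restriction on actions matters only for the upper bounds. Set
$$\kappa=\frac f{N-f},\qquad q=\frac N{\gcd(N,f)}.$$

### B. Stationary Policies

A *move* is a triple $(j,k,s)$ with $s=\pm1$. It is *feasible* at $\theta$ if $\theta+ste_{jk}\in\Theta$ for some $t>0$. It is *free* if this holds for $t=1/(8N)$.

*Definition 1:* A policy is *$\varepsilon$-stationary* if $|H|^{-1}\sum_{i\in H}s\,\partial_{jk}J_i\le\varepsilon$ for every feasible move. It is *weakly $\varepsilon$-stationary* for $H$ if
$$\min_{i\in H}\ s\,\partial_{jk}J_i\le\varepsilon\quad\text{for every free move with }j\in H.$$

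Stationarity within $\varepsilon$ for any convex combination of honest returns implies the weak property. The weights may even differ from entry to entry.

The weak property also covers the limits described in Theorems 2 and 3 of [6]. Take the features $\phi(a)=a/M$. The limiting critic equation there becomes
$$\mathrm{Cov}(\phi)\,\omega=\sum_{i\in H}B^i\,\mathrm{Cov}(\phi,R^i),$$
where the $B^i$ are nonnegative diagonal matrices that sum to the identity. The matrix $\mathrm{Cov}(\phi)$ is diagonal, and $\mathrm{Cov}(\phi,R^i)=\mathrm{Cov}(\phi)\nabla J_i$. Hence $\omega=\sum_iB^i\nabla J_i$. The actor's mean drift is $\omega$, so every equilibrium of the honest actors is weakly $0$-stationary. We use only this description of the target, and none of the convergence claims of [6].

*Proposition 1:* Let $N>3f$ and $\varepsilon,\delta\in(0,1)$. A weakly $\varepsilon$-stationary policy can be found with probability $1-\delta$ using $(KM/\varepsilon)^{O(K)}\log(2/\delta)$ samples and bits.

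*Proof:* The quantity
$$R^i(a)\,\frac{a^j_k-M\theta^j_k}{\theta^j_k(1-\theta^j_k)}\tag{2}$$
has mean $\partial_{jk}J_i$ and is bounded by $4KM$. Take a grid in $\Theta$ of spacing at most $\varepsilon/(16KM)$. By Hoeffding's inequality, the honest workers can report all partial derivatives at all grid points within $\varepsilon/4$, with the stated cost and probability.

The master outputs a grid point at which every free move has $f+1$ reports $z_i$ with $sz_i\le\varepsilon/2$. One of these reports is honest, so the output is weakly $\varepsilon$-stationary.

To see that such a point exists, let $G$ be the entry-wise median of $2f+1$ honest gradients. By Brouwer's theorem, $\theta\mapsto\mathrm{Proj}_\Theta(\theta+G(\theta))$ has a fixed point $\theta^*$. Every feasible move at $\theta^*$ has $f+1$ honest workers with $s\,\partial_{jk}J_i\le0$. At the nearest grid point the derivatives differ by at most $\varepsilon/8$, and every free move there is feasible at $\theta^*$. ■

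### C. Communication-Efficient Algorithm

Above error $\kappa$, exhaustive search is unnecessary. The following algorithm records the cumulative gain that each worker claims, an idea used for Byzantine gradient descent in [18].

Let $\xi=\gamma/7$ and $\beta=1/(2\lceil M/\xi\rceil)$. Initially all entries of $\theta$ equal $1/4$, every worker is active, and worker $i$ has an account $A_i=0$. The master cycles through the entries $(j,k)$ as follows.

1. Each active worker sends one scalar $z_i\in[-1,1]$. An honest worker obtains it by averaging (2) over a fresh batch, rounding and clipping. Invalid messages are replaced by zero.
2. If a feasible move $(j,k,s)$ has $s\sum_{i\text{ active}}z_i>3N\xi$, the master adds $s\beta$ to $\theta^j_k$ and adds $\beta(sz_i-2\xi)$ to each active account.
3. Any worker with $A_i>2K$ becomes inactive.

The algorithm stops after $K$ consecutive queries without a move.

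*Theorem 1:* Let $\gamma,\delta\in(0,1)$. With a suitable batch size, the algorithm returns a $(\kappa+\gamma)$-stationary policy with probability at least $1-\delta$. Its numbers of samples and bits are polynomial in $K$, $M$, $1/\gamma$ and $\log(1/\delta)$.

*Proof:* The iterates stay in $\Theta$ because $1/(2\beta)$ is an integer. Each move raises $\sum_iA_i$ by more than $\beta N\xi$, and no account ever exceeds $2K+1$. So there are at most $(2K+1)/(\beta\xi)$ moves, whatever the messages. Polynomial batches and messages of $O(\log(1/\xi))$ bits therefore make all honest reports accurate within $\xi$, with probability $1-\delta$.

On this event, a move changes an honest return by at least
$$\beta s\,\partial_{jk}J_i-M\beta^2\ge\beta(sz_i-2\xi).$$
Since $|J_i|\le K$, honest accounts stay at most $2K$, and honest workers stay active. At termination every feasible move has $s\sum_{i\in H}z_i\le3N\xi+f$. Its honest average derivative is thus at most $(3N\xi+f)/(N-f)+\xi\le\kappa+7\xi$. ■

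*Remark 1:* The master could instead listen to one uniformly random worker, with threshold $3\xi$ in step 2. This gives a weakly $\gamma$-stationary policy at polynomial cost, with failure probability at most $f/N+\delta$.

## III. Lower Bounds for Byzantine-Tolerant Algorithms

Fix $0<\gamma\le\kappa$. Call a randomized algorithm *$\gamma$-successful* if, for all rewards, honest sets and attacks, its output is weakly $(\kappa-\gamma)$-stationary except with probability at most $(1-\gamma)/q$. When $f$ divides $N$ we have $1/q=f/N$, which matches Remark 1. Costs are measured in the worst case, and $c,C$ denote positive absolute constants.

Split the workers into $q$ equal groups labeled by $\mathbb Z_q$, and let $t_i$ be the group of worker $i$. Put $p=fq/N$. Let $\mathcal H$ consist of the $q$ sets obtained by deleting $p$ cyclically consecutive groups. Each has $N-f$ members. Call $\theta$ *accepted* if it is weakly $(\kappa-\gamma)$-stationary for every $H\in\mathcal H$.

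We consider only executions in which every worker follows the algorithm. Such an execution is consistent with each $H\in\mathcal H$. By a union bound, a $\gamma$-successful algorithm then satisfies
$$\Pr(\text{the output is accepted})\ge\gamma.\tag{3}$$

### A. Sample Complexity

Here the rewards are initially unknown. A sample reveals all $N$ rewards at any joint action that the algorithm chooses. Communication and computation are free.

*Theorem 2:* Suppose that $m\ge C\log(2/\gamma)$ and that $M$ exceeds a fixed polynomial in $N$, $m$ and $1/\gamma$. Then every $\gamma$-successful algorithm uses at least $2^{cm}$ samples.

The proof uses one known embedding and one new encoding. A *line instance* is a directed graph on $\{0,1\}^\nu$ with all in-degrees and out-degrees at most one, in which the zero string has a successor but no predecessor. An *end* is any other vertex of total degree one.

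*Lemma 1 ([11, Section 4], building on [9]):* There is an absolute constant $L\ge1$ with the following property. Let $n=2\nu+2$. Each $x\in[0,1]^n$ has an associated set $S(x)$ of at most two vertices, independent of the instance. Each line instance has an $L$-Lipschitz map $g:[0,1]^n\to[0,1]^n$ such that:

1. $g(x)$ is determined by $x$ and the predecessors and successors of the vertices in $S(x)$;
2. if $\|g(x)-x\|\le1/L$, then $S(x)$ contains an end.

In that construction, $S(x)$ is read off by rounding the coordinates of $x$. See also [13] for the locality property.

The next lemma turns fixed-point problems into rewards. Its auxiliary variables $w$ are needed only for the communication bound.

*Lemma 2:* Let $\Lambda\ge1$ and $n+\ell\le m$. Let
$$V:[0,1]^n\times\mathbb R^\ell\to[0,1]^n,\qquad Y^1,\dots,Y^N:[0,1]^n\to[-1,1]^\ell$$
be $\Lambda$-Lipschitz. Suppose that, for each $x$ and $l$, all but at most one of the numbers $Y^i_l(x)$ equal a common value $Y_l(x)$. Suppose also that $M$ exceeds a fixed polynomial in $N,m,\Lambda,1/\gamma$.

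Then there are rewards satisfying Assumption 1 such that every accepted $\theta$ decodes to a pair $(x,w)$ with
$$\|V(x,w)-x\|\le1/\Lambda,\qquad\|w-Y(x)\|\le1/\Lambda.\tag{4}$$
The decoding does not depend on $V$ or the $Y^i$. Moreover, $R^i(a)$ is determined by one value of $V$ and one value of $Y^i$, at arguments that depend only on $a$.

*Proof:* Set $\alpha=f/N$ and
$$\xi=\frac\gamma{10},\quad \eta=\frac\xi8,\quad h=\frac\xi{16\Lambda m},\quad\Lambda'=\frac{2\Lambda^2}h,\quad h'=\frac\xi{m\Lambda'},\quad\rho=\eta h'.$$
Let $\sigma$ be the continuous $1$-periodic function with $\sigma(0)=0$, slope $-1$ on $[\eta,\alpha-\eta]$, and slope
$$\kappa'=\frac{\alpha-2\eta}{1-\alpha+2\eta}$$
on the rest of the period. Then $|\sigma|\le1$ and $\kappa-\xi\le\kappa'<1$.

*The rewards.* For $u\in\mathbb R^m$, $k\le n$ and $l\le\ell$, define
$$x_k=\mathrm{Proj}_{[0,1]}(16u_k),\qquad w_l=u_{n+l}/h,$$
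$$v_k(u)=\mathrm{Proj}_{[-1,1]}\big(\Lambda(V_k(x,w)-16u_k)\big).$$
Each $v_k$ is $\Lambda'$-Lipschitz. Put
$$F_i(u)=h'\sum_{k\le n}v_k(u)\,\sigma\Big(\frac{u_k}{h'}-\frac{t_i}q\Big)-\sum_{l\le\ell}\big|u_{n+l}-hY^i_l(x)\big|.$$
On any line parallel to $e_k$, the derivative of $F_i$ is almost everywhere within $2\xi$ of
$$\begin{cases}v_k(u)\,\sigma'(u_k/h'-t_i/q),&k\le n,\\ \mathrm{sign}\big(hY^i_l(x)-u_k\big),&k=n+l,\\0,&k>n+\ell.\end{cases}\tag{5}$$
Indeed, differentiating the factors $v_1,\dots,v_n$ contributes at most $nh'\Lambda'\le\xi$. Differentiating the $Y^i_l$ contributes at most $16\ell h\Lambda\le\xi$.

Let $u(\theta)=\sum_j(\theta^j-\tfrac12\mathbf 1)$, and define
$$R^i(a)=F_i(u(a/M))/(1+2\xi).$$
By (5), these rewards satisfy the difference bound in Assumption 1. Also $|R^i|\le n+\ell(N/2+1)\le K$. Decode $\theta$ to the pair $(x,w)$ determined by $u=u(\theta)$.

*A unanimous direction.* Suppose that (4) fails. We find $k$, $s$ and $H\in\mathcal H$ such that $su_k\le1/16$ and
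$$s\,\partial_kF_i\ge\kappa-4\xi\quad\text{for all }i\in H,\tag{6}$$
almost everywhere on each line parallel to $e_k$, within distance $\rho$ of $u$.

First suppose that $s(V_k(x,w)-x_k)>1/\Lambda$ for some $k\le n$ and sign $s$. Since $V_k\in[0,1]$, we also have $s(V_k-16u_k)>1/\Lambda$. Therefore $v_k(u)=s$ and $su_k\le1/16$.

Exactly $p$ consecutive groups $t$ have $u_k/h'-t/q\in[0,\alpha)$ modulo one. Let $H$ omit these groups. For $i\in H$, the factor $\sigma'$ in (5) equals $\kappa'$ within distance $\rho$ of $u$. On the same ball, $sv_k\ge1-\Lambda'\rho\ge1-\xi$. This proves (6).

Otherwise, $s(Y_l(x)-w_l)>1/\Lambda$ for some $l$ and $s$. Put $k=n+l$, so that $su_k\le h\le1/16$. Choose $H\in\mathcal H$ that omits the worker, if there is one, with $Y^i_l(x)\ne Y_l(x)$. For $i\in H$, the quantity $s(hY^i_l(x)-u_k)$ exceeds $h/\Lambda$ at $u$. On the ball it varies by at most $\rho(1+16\Lambda h)\le2\rho<h/\Lambda$. Its sign is therefore constant, and (5) again gives (6).

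*An honest worker can move.* If no $j\in H$ had $(j,k,s)$ free, then
$$su_k>(N-f)\Big(\frac14-\frac1{8N}\Big)-\frac f4\ge\frac18.$$
This contradicts $su_k\le1/16$. Fix $j\in H$ for which the move is free.

*Passing to returns.* Let $U=u(\tilde a/M)$, with $\tilde a$ as in (1). Its mean is within $1/M$ of $u$. Hoeffding's inequality gives
$$\Pr(\|U-\mathbb EU\|>\rho/2)\le2m\,e^{-M\rho^2/(2N)}.$$
Take $M\ge2N\rho^{-2}\ln(2m/\xi)$, which also ensures $2/M\le\rho/2$. With probability at least $1-\xi$, the segment from $U$ to $U+e_k/M$ lies within distance $\rho$ of $u$. By (1), (5) and (6), every $i\in H$ has
$$s\,\partial_{jk}J_i(\theta)\ge\frac{(1-\xi)(\kappa-4\xi)}{1+2\xi}-\xi\ge\kappa-8\xi>\kappa-\gamma.$$
Hence $\theta$ is not accepted. ■

*Proof of Theorem 2:* Put $\nu=\lfloor(m-2)/2\rfloor$. Apply Lemma 2 with $\ell=0$, $\Lambda=L$, and $V$ equal to the map $g$ of Lemma 1. Each sample can be simulated by querying the neighbors of two vertices. After the algorithm stops, decode its output to $x$ and query $S(x)$. By (3), an algorithm with $T$ samples yields $2T+2$ queries that include an end with probability at least $\gamma$.

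Let the instance be a path from zero through $k=\lfloor2^{\nu/3}\rfloor$ further distinct, uniformly random vertices. Until a query hits an unrevealed path vertex, the revealed vertices form an initial segment that grows by at most one per query. The remaining path vertices are uniform among those neither revealed nor queried. Thus $k$ queries include the end with probability at most
$$\frac{k^2}{2^\nu-2k-1}=2^{-\Omega(m)}<\gamma.$$
It follows that $2T+2>k$. ■

### B. Communication Complexity

Now each worker knows its own reward function. Computation and shared randomness are free, all messages are public, and the master outputs $\theta$. Actions used to signal private information count as messages.

*Theorem 3:* Suppose that $m\ge C(N/\gamma)^2$ and that $M$ exceeds a fixed polynomial in $N$, $m$ and $1/\gamma$. Then every $\gamma$-successful algorithm communicates at least $2^{c(\gamma m/N)^{1/5}}$ bits.

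A party that knows $2f+1$ reward functions can find an accepted policy alone, by the median argument of Proposition 1. When $N>4f$, splitting the workers between two parties therefore cannot give a hard problem. We use an $N$-party problem instead.

*The flow problem.* Replace each edge of the cube $\{0,1\}^b$ by two opposite arcs. Give each arc $r=bD+2$ slots, where $D=\lceil16b^2/\gamma\rceil$. In each slot, each worker privately holds a symbol from $\{0,\dots,N\}$. It is promised that the $N$ symbols are either all equal, in which case the slot is *full*, or all distinct.

Let the flow $\psi(e)$ be the number of full slots on arc $e$. A vertex $y$ is *unbalanced* if its net outflow differs from $\mathbf 1[y=0]$. Such a vertex exists, because net outflows sum to zero. The task is to output at most four vertices, one of which is unbalanced.

*Lemma 3:* A protocol that solves every instance of the flow problem with probability at least $\gamma$ uses $\Omega(\gamma2^b/N^2)-O(N+b)$ bits.

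*Proof:* Let the workers hold sets $X_i\subseteq\{0,1\}^b$. Assume that the sets are pairwise disjoint, or share one element and are otherwise pairwise disjoint. Distinguishing these cases with error at most $1/5$ requires $\Omega(2^b/N^2)$ publicly written bits [19]. Shared randomness can be removed at a cost of $O(b+\log N)$ bits and an arbitrarily small constant increase in error [20]. We reduce this problem to the flow problem.

Let $P(y,y')$ be the path from $y$ to $y'$ that corrects bits in increasing order, viewed as a unit flow. Publicly draw independent uniform $y',\Delta\in\{0,1\}^b$. The paths $P(y,y\oplus\Delta)$ are arc-disjoint, since $\Delta$ and any arc of such a path determine $y$.

Also publicly draw a circulation $Z$. To form it, give each directed cycle of length two or four an independent uniform coefficient in $\{0,\dots,D-1\}$, and add the cycles. Each arc lies on $b$ of them, so $Z(e)\le bD$.

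The workers fill the slots without communicating:

1. On arc $e$, everyone holds $0$ in $Z(e)+P(0,y')(e)$ slots.
2. For every $y$, each arc of $P(y,y\oplus\Delta)$ has one further slot in which worker $i$ holds $0$ if $y\in X_i$, and holds $i$ otherwise.
3. In all remaining slots, worker $i$ holds $i$.

The promise holds. Apply independent public uniform permutations to the symbols of each slot and to the slots of each arc. Conditional on $y',\Delta,Z$, the law of the resulting input depends only on $\psi$. Run the protocol, and let $\mathcal L$ be its output.

Suppose that the sets share the element $y$, and put $y''=y\oplus\Delta$. Then $y'$ and $y''$ are independent and uniform, and
$$\psi=Z+P(0,y')+P(y,y'').$$
Only $y$, $y'$ and $y''$ can be unbalanced. We show that the last two are nearly indistinguishable.

For any vertex $z$, the walk $P(z,y')$ followed by $P(y',y'')$ can be converted into $P(z,y'')$. This takes at most $b^2$ swaps of consecutive flips in different directions and $b$ cancellations of repeated flips. A swap changes the flow by a signed sum of one four-cycle and two two-cycles. A cancellation changes it by one two-cycle. Apply this with $z=0$ and $z=y$, and subtract. It follows that
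$$P(0,y')+P(y,y'')-P(0,y'')-P(y,y')$$
is an integer combination of these cycles, with absolute coefficients summing to at most $8b^2$.

Shifting the coefficients of $Z$ by this combination changes their law by at most $8b^2/D\le\gamma/2$ in total variation. So exchanging the values of $y'$ and $y''$ changes the conditional law of $\psi$ by at most $\gamma/2$. Averaging over these values gives
$$\Pr(y'\in\mathcal L)\le\Pr(y''\in\mathcal L)+\gamma/2.$$
The protocol succeeds with probability at least $\gamma$. Hence $\mathcal L$ contains $y$ or $y''$ with probability at least $\gamma/6$.

Using $8N$ more bits, the workers test whether $z$ or $z\oplus\Delta$ is a common element for some $z\in\mathcal L$. This test has no false positives. Repeating the whole procedure $\lceil12/\gamma\rceil$ times gives error at most $e^{-2}<1/5$, and the bound follows. ■

It remains to encode the flow problem so that each reward function depends only on its owner's input.

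*Proof of Theorem 3:* We first turn a flow into a line instance. Its vertices are the pairs $(e,k)$ with $1\le k\le r$, together with a source $o$ and its successor $o'$. Call $(e,k)$ a *unit* on $e$ if $k\le\psi(e)$, and regard $o'$ as a unit entering cube vertex $0$.

At each cube vertex, list the entering units and the leaving units in a fixed order. Join them in that order until one list runs out. Every end is a unit left unmatched at an unbalanced cube vertex. Label the vertices by $\nu=O(b+\log(1/\gamma))$ bits, giving $o$ the zero string and leaving unused labels isolated.

Let $g$ be the map from Lemma 1. A point with $\|g(x)-x\|\le1/L$ solves the flow problem: output the endpoints of the arcs named in $S(x)$, using $0$ for $o'$. Moreover, $g(x)$ is determined by $x$ and the flow on at most $8b$ arcs, which depend only on $x$.

*Private bits.* For each slot and symbol, give worker $i$ the bit $+1$ if it holds that symbol, and $-1$ otherwise. By the promise, all but at most one worker agree on each bit. Since $N\ge3$, a slot is full exactly when one of its majority bits is $+1$. Thus $g(x)$ is determined by $x$ and a list of $d=8br(N+1)$ majority bits whose positions depend only on $x$. Shorter lists are padded by repetition.

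*Continuous addressing.* Set $\zeta=1/(2L^2)$ and $\tau=\zeta/(2n+2)$. For $t=0,\dots,n$, let $W_t$ be the union of the hyperplanes $x_k\in2\tau t+\zeta\mathbb Z$, for $k\le n$. Define
$$\lambda_t(x)=\min\{1,\mathrm{dist}(x,W_t)/\tau\}.$$
Each coordinate of $x$ is at distance less than $\tau$ from at most one of the sets $2\tau t+\zeta\mathbb Z$. Hence $\lambda_t(x)=1$ for some $t$.

In each open cell of $W_t$ that meets $[0,1]^n$, fix a representative in $[0,1]^n$. Write $\hat x_t$ for the representative of the cell containing $x$. Let block $t$ of $Y^i(x)$ be $\lambda_t(x)$ times worker $i$'s list of $d$ bits for $\hat x_t$. On $W_t$, let this block be zero. These maps are $1/\tau$-Lipschitz and satisfy the agreement hypothesis of Lemma 2, with $\ell=(n+1)d$.

*Public decoding.* For $w=(w_0,\dots,w_n)$ with $w_t\in\mathbb R^d$, put
$$\mu_t=\min\Big\{(2\lambda_t(x)-1)_+,\ \min_l|w_{t,l}|\Big\}.$$
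When $\mu_t>0$, let $g_t(x,w)$ be the value that $g(\hat x_t)$ takes when its majority bits are $\mathrm{sign}(w_t)$. Let it be zero if no instance has these bits, or if $\mu_t=0$. Define
$$V(x,w)=\frac{\sum_t\mu_t\,g_t(x,w)}{\max\{1/2,\ \sum_t\mu_t\}}.$$
This map takes values in $[0,1]^n$ and does not depend on the workers' inputs.

Each $\mu_t$ is $2/\tau$-Lipschitz, and $g_t$ is locally constant where $\mu_t>0$. Hence $\mu_tg_t$ is also $2/\tau$-Lipschitz. It follows that $V$ is $\Lambda$-Lipschitz with
$$\Lambda=8(n+1)/\tau=32L^2(n+1)^2.$$

*The reduction.* Each worker forms its reward from Lemma 2 using only its own input, and the workers run the algorithm. By (3), with probability at least $\gamma$ the output decodes to a pair satisfying (4). In particular, $\|w-Y(x)\|\le1/4$.

If $\mu_t>0$, then $\lambda_t(x)>1/2$. So $w_t$ has the correct signs, and $g_t=g(\hat x_t)$. For an index with $\lambda_t(x)=1$, we have $\mu_t\ge3/4$. Thus $V(x,w)$ is a convex combination of values $g(\hat x_t)$ with $\|\hat x_t-x\|\le\zeta$. Therefore
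$$\|g(x)-x\|\le L\zeta+1/\Lambda\le1/L,$$
and the flow problem is solved with no further communication.

If $b\ge\log(1/\gamma)$, the construction uses $n+\ell=O(Nb^5/\gamma)$ coordinates. We may therefore take $b=\lfloor c(\gamma m/N)^{1/5}\rfloor$ for a small absolute $c$. For $C$ large, the hypothesis $m\ge C(N/\gamma)^2$ makes $b$ exceed any prescribed multiple of $\log(N/\gamma)$. Lemma 3 then gives at least $2^{b/2}$ bits. Finally, $\Lambda=O(m^2)$, so the required $M$ is polynomial. ■

## IV. Conclusions

In the single-state model studied here, $f/(N-f)$ is the infimum of the stationarity errors that can be guaranteed at polynomial cost with small failure probability. The threshold is the same for the honest average and for entry-wise convex combinations, and it is the same for samples and for bits. An algorithm that reliably approaches the equilibria described in [6] may send one scalar per step, but its total communication cannot always be polynomial. This is already true for $f=1$.

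The hard instances have exponentially large action sets and rewards that oscillate on an inverse-polynomial scale. They do not exclude better guarantees for rewards in a known low-dimensional space. The optimal exponent in Theorem 3 remains open, as does the exact threshold for the failure probability when $f$ does not divide $N$.
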